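# Double Descent of Path-Regularized Networks from a Single Oracle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu's double descent theorem states that, under a prescribed regularization schedule, the error of a path-regularized multilayer network is small at a moderate width, of constant order at the interpolation threshold, and small again beyond it. The original argument builds separate statistical theories for narrow and wide networks, and separate lower bounds for the empirical and generalization errors. We give a short, self-contained proof that needs neither distinction. One oracle inequality gives all the upper bounds. One rescaling of the output layer gives the peak in both norms, without a signal-to-noise condition. All constants are independent of the sample size and the widths. For the sharper ReLU bias factor at depth three or more, the leading constant depends on the dimension and on the signal and noise levels.

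**Index Terms:** path regularization, double descent, oracle inequality, generalized Barron space.

## I. Introduction

### A. Path Regularization and Double Descent

The risk of a learning method can fall, rise and fall again as the model grows [2]. Yu [1] formulates this as a theorem about multilayer networks fitted by least squares with a path-norm penalty [3]. The penalty level increases with the number of weights up to the interpolation threshold and then drops. The peak in the error is the shrinkage caused by the largest penalty.

### B. Our Contributions

1. *One regime.* The valley and the second descent come from the same inequality. We need no parametric entropy bound, local Rademacher complexity or Talagrand inequality.
2. *One floor.* A single lower bound serves both norms and is positive for every nonzero target.
3. *A complete argument.* We use no result of [1], and we prove the approximation rates that we need.

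### C. Main Results at a Glance

Let $M$ be the norm of the target, $H$ the bias factor, and $\delta_n$ the normalized number of weights. For every architecture and every $\lambda\gtrsim\sqrt{\log n/n}$, we show that
$$\text{error}^2\lesssim H^2M^2+\lambda M .$$
Below the threshold the schedule takes $\lambda\asymp\max\{\delta_n,H^2\}$. If the narrowest layer has $b$ units, then $\delta_n\gtrsim b\log n/n$ and $H^2\gtrsim1/b$. Hence
$$\max\{\delta_n,H^2\}\ \ge\ \sqrt{\delta_nH^2}\ \gtrsim\ \sqrt{\log n/n}. \tag{1}$$
The inequality for wide networks therefore covers narrow ones too. At the threshold, $\lambda$ is of constant order and forces an error of constant order.

Sections II–V give the background and the setting. Sections VI–VIII state the results, and Sections IX–X discuss them. Section XI contains all proofs.

## II. Related Work

The two-regime analysis in [1] follows the two-layer theory of Wang and Lin [4]. We borrow two ideas from [1]. The first is differentiation along the output ray. The second is the remark, used there to interpret the peak, that the schedule dominates the noise and a slow-rate inequality applies. We justify that remark by (1) and base the whole proof on it. Slow-rate inequalities are standard for the lasso and were developed for networks by Taheri, Xie and Lederer [5].

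The target spaces and the nested sampling in Theorem 2(i) are due to E and Wojtowytsch [6]. The balls $U_l$ below are those of Nakhleh and Nowak [7], who also bound their Rademacher complexity and entropy. Our entropy proof adapts the scale-by-scale sampling of convex hulls found in Carl, Kyrezi and Pajor [8]. Our comparison of norms is a version of the optimistic rates of Srebro, Sridharan and Tewari [9].

Theorem 2(ii) combines multilevel Monte Carlo [10] with control variates. The principle that compactness or smoothness improves Maurey's sampling rate appears in Makovoz [11] and in Siegel and Xu [12].

## III. Notation

Functions are defined on the Euclidean unit ball $\mathbf B^d$. We write $\|\cdot\|_P$ for the $L^2(P)$ norm. The cases where $P$ is the design law $\mu$ and the empirical law $\mu_n$ are written $\|\cdot\|_2$ and $\|\cdot\|_n$. The covering number $\mathcal N(t,U)$ is taken in the supremum norm. Centres can be moved into $U$ at the cost of doubling $t$.

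The activation $\sigma$ is $L_\sigma$-Lipschitz, with $\sigma(0)=0$, and the depth is $L\ge2$. The first layer receives either $\tilde x=x$ or $\tilde x=(x,1)$. Put
$$K=L_\sigma^{L-1}\sup_x|\tilde x| .$$
The floors in [1] are computed with $|\tilde x|\le1$, which gives $K=L_\sigma^{L-1}$.

Implied constants and probability exponents never depend on $n$, the widths or $\lambda$. They may depend on the fixed data of the problem. In Lemma 1 and Theorem 2, they depend only on $L,L_\sigma,d$.

## IV. The Multilayer Neural Space and Its Entropy

A network of depth one is $g(x)=w\cdot\tilde x$, with path norm $\nu(g)=|w|$. A network of depth $l+1$ and its path norm are
$$g=\sum_ja_j\sigma(g_j),\qquad \nu(g)=\sum_j|a_j|\,\nu(g_j),$$
where the $g_j$ have depth $l$ and share their hidden layers. This is the PeSV norm of [1]; it depends on the weights chosen to represent $g$. The hidden widths are $\mathbf m=(m_1,\dots,m_{L-1})$, and $b=\min_lm_l$. Widths add when networks are summed side by side, and they can be increased by padding with zeros.

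The space $W^1$ consists of the functions $w\cdot\tilde x$, with norm $|w|$. The space $W^{l+1}$ consists of the integrals $\int\sigma(g)\,d\pi(g)$ against signed measures on the unit ball of $W^l$. Its norm is the infimal total variation of $\pi$.

Let $\Phi=\{z\mapsto\pm\sigma(tz)/t:t>0\}$. Let $U_1$ be the unit ball of $W^1$, and define, with uniform closure,
$$G_l=\{\phi(g):\phi\in\Phi,\ g\in U_l\},\qquad U_{l+1}=\overline{\operatorname{conv}}\,G_l .$$
By induction, members of $U_l$ are $L_\sigma^{l-1}$-Lipschitz and bounded by $L_\sigma^{l-1}\sup|\tilde x|$. Thus $U_l$ is compact, convex and symmetric. Induction also gives
$$g\in\nu(g)\,U_l\ \text{ for networks of depth }l,\qquad f\in\|f\|_{W^l}\,U_l\ \text{ for }f\in W^l. \tag{2}$$
For the first inclusion, take $t=\nu(g_j)$ in each nonzero summand. If $g$ is a network and $\phi\in\Phi$, then $\phi(g)$ is a network one layer deeper with the same path norm.

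**Lemma 1.** *There is $p<2$ such that $\log\mathcal N(t,U_L)\lesssim t^{-p}$ for $0<t\le1$.*

## V. Problem Setup

We observe $y_i=f^*(x_i)+\epsilon_i$ for $1\le i\le n$. The $x_i\sim\mu$ and $\epsilon_i\sim N(0,\sigma_\epsilon^2)$ are all independent, and $\sigma_\epsilon>0$. Set
$$M=\|f^*\|_{W^L}<\infty,\qquad \kappa=\|f^*\|_2>0,\qquad S=\sigma_\epsilon^2+M^2 .$$
The estimator $\hat g=\hat g_{\mathbf m}$ is any minimizer of
$$\tfrac12\|y-g\|_n^2+\lambda\nu(g)$$
over networks of widths $\mathbf m$. We write $\hat\nu=\nu(\hat g)$.

There are two bias factors in [1]. Let $k$ be the largest integer with $k^{L-l}\le m_l$ for all $l$. The factors are
$$H_{\rm gen}=\frac{3(L-1)(L_\sigma+\dots+L_\sigma^{L-1})}{\sqrt k},\qquad H_{\rm ReLU}=3\sum_{l=1}^{L-1}\Big(\min_{j\ge l}m_j\Big)^{-1/2}.$$
The symbol $H$ denotes either one. Both satisfy $H\gtrsim b^{-1/2}$ and tend to zero as $b\to\infty$. They coincide for two-layer ReLU networks.

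Put
$$\delta_n=L_\sigma(dm_1+m_1m_2+\dots+m_{L-1})\frac{\log n}{n},\qquad r_n=\sqrt{\frac{\log n}{n}} .$$
Let $\omega_n=r_n$ if $L=2$ and $\omega_n=r_n^{2/3}$ if $L\ge3$. This is the quantity written $\sqrt{f(n)/n}$ in [1]. The schedule is
$$\lambda(\mathbf m)=\begin{cases}C_1\sigma_\epsilon\max\{\delta_n,H^2\},&\delta_n<1,\\[2pt] \tfrac12\Lambda\,\omega_n,&\delta_n\ge1.\end{cases}\tag{3}$$
We allow any positive constants $C_1$ and $\Lambda$, including the value $\Lambda=\Lambda_{L,d}$ of [1].

## VI. Approximation in the Multilayer Neural Space

**Theorem 2.** *Let $P$ be a probability measure on $\mathbf B^d$, let $f\in U_L$, and fix $\mathbf m$.*

*(i) Some network $g$ of widths $\mathbf m$ has $\nu(g)\le1$ and $\|g-f\|_P\le H_{\rm gen}$.*

*(ii) Some network $g$ of widths $\mathbf m$ has $\nu(g)\le A_0$ and $\|g-f\|_P\le A_0b^{-s}$. Here $A_0\ge1$ and $s>1/2$ depend only on $L,L_\sigma,d$.*

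Put $A=1$ when $H=H_{\rm gen}$ and $A=A_0$ when $H=H_{\rm ReLU}$. Taking $P=\mu_n$ gives a network $g$ of widths $\mathbf m$ with
$$\|g-f^*\|_n\le AHM,\qquad \nu(g)\le AM. \tag{4}$$
Part (ii) is needed only for $H_{\rm ReLU}$.

## VII. Bounds on Empirical and Generalization Error

The sample enters through one event, which does not involve the widths.

**Lemma 3.** *Fix $\eta\in(0,1)$ and put $\zeta=\eta r_n$. For some $C_2>0$, with probability $1-O(n^{-C_2})$, we have $\|\epsilon\|_n\ge\sigma_\epsilon/2$ and, for all $h\in U_L$,*
$$|\langle\epsilon,h\rangle_n|\le\zeta, \tag{5}$$
$$\|h\|_2\le10\|h\|_n+\zeta, \tag{6}$$
$$\big|\,\|h\|_2-\|h\|_n\big|\le\eta. \tag{7}$$

From now on, a statement about $\|\cdot\|$ holds for both $\|\cdot\|_n$ and $\|\cdot\|_2$.

**Theorem 4 (Oracle inequality).** *Fix $c,\alpha>0$. There are $C_2,\lambda_0>0$ such that, with probability $1-O(n^{-C_2})$, for all $\mathbf m$ and all $\lambda\ge cr_n$,*
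$$\|\hat g-f^*\|^2\le432A^2\,(H^2M^2+\lambda M). \tag{8}$$
*If also $H=H_{\rm gen}$ and $\lambda\le\lambda_0$, then*
$$\|\hat g-f^*\|^2\le864H^2M^2+\alpha\lambda. \tag{9}$$

Inequality (8) is enough for double descent. We use (9) only to make the leading constant numerical.

## VIII. Lower Bounds and Double Descent

Let the architecture run through a sequence of width vectors with $b\to\infty$, such as the dilations of a fixed vector used in [1]. In this sequence, a *valley width* $\mathbf m_0=\mathbf m_0(n)$ satisfies
$$\Gamma^{-1}S\delta_n\le H^2M^2\le\Gamma S\delta_n$$
for a fixed $\Gamma\ge1$. A *threshold width* $\mathbf m_\sharp=\mathbf m_\sharp(n)$ satisfies $\delta_n\to1^-$. Put $\lambda_\sharp=C_1\sigma_\epsilon$.

The coherence of the target is
$$\chi=\frac{M}{\kappa^2}\sup_{\|h\|_{W^L}\le1}\langle h,f^*\rangle_2 .$$
Taking $h=f^*/M$ shows that $\chi\ge1$. The two floors of [1] are
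$$\mathrm{Fl}_\sharp=\min\Big\{\frac\kappa{\sqrt2},\ \frac{\lambda_\sharp}{K}-\|\epsilon\|_n\Big\},\qquad \mathrm{Fl}^{(2)}_\sharp=\kappa\Big(1-\frac{\chi(\kappa^2+\sigma_\epsilon^2)}{2\lambda_\sharp M}\Big)_+ .$$
For the second floor, [1] assumes that $C_1>K\chi$ and that $M/\sigma_\epsilon$ lies in an interval, whose endpoints it does not display. We take the interval defined by
$$\chi\,(K^2M^2+\sigma_\epsilon^2)<2C_1\sigma_\epsilon M. \tag{10}$$
It is nonempty exactly when $C_1>K\chi$, and it makes $\mathrm{Fl}^{(2)}_\sharp$ positive, as [1] requires.

**Theorem 5 (Double descent).** *Use the schedule (3), fix $\alpha>0$, and put $F=\min\{\kappa,\lambda_\sharp/K\}$. There are $C,C_2>0$, independent of $n$ and the widths, such that with probability $1-O(n^{-C_2})$, in both norms,*
$$\|\hat g_{\mathbf m_0}-f^*\|^2\le2CS\,\delta_n(\mathbf m_0), \tag{11}$$
$$\|\hat g_{\mathbf m_\sharp}-f^*\|\ge F-\alpha, \tag{12}$$
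$$\|\hat g_{\mathbf m}-f^*\|^2\le C\{H(\mathbf m)^2M^2+\Lambda S\omega_n\}\quad\text{for every }\mathbf m\text{ with }\delta_n\ge1. \tag{13}$$
*For $H=H_{\rm gen}$ one may take $C=864\Gamma$. On the same event:*

*(a) $\|\hat g_{\mathbf m_\sharp}-f^*\|_n\ge\mathrm{Fl}_\sharp$.*

*(b) $\|\hat g_{\mathbf m_\sharp}-f^*\|_2\ge\mathrm{Fl}^{(2)}_\sharp$, provided that (10) holds or $\sigma$ is positively homogeneous.*

*Along the sequence of architectures, the right sides of (11) and (13) tend to zero. The error at the threshold therefore exceeds the errors at the valley and beyond the threshold by factors tending to infinity.*

## IX. Comparison with Existing Results

The proof in [1] combines four upper-bound theorems, one for each regime and norm, with two different floors. Here Theorem 4 replaces the four upper bounds. The floor (12) passes to the population norm because, at the threshold, the penalty confines the estimator to a fixed compact set.

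The shorter route also avoids three gaps in the original argument.

1. The noise level in [1] is $\xi=K\|\epsilon\|_n$. This tends to $K\sigma_\epsilon$, so a vanishing penalty cannot dominate it. Inequality (5) supplies the estimate that is needed.
2. The overparameterized generalization bound in [1] assumes $H^2\lesssim\omega_n$, but is then applied whenever $\delta_n\ge1$. Inequality (6) removes this restriction.
3. The ReLU approximation proof in [1] infers from $0\le f\le\sum_i\gamma_if_i$ that averages of the $f_i$ approximate $f$. This fails for $f=0$ and $f_i=1$. Theorem 2(ii) replaces that step.

## X. Discussion

Theorem 5 has the rates and floors of [1] for both bias factors, with one qualification about constants. The conventions of [1] list the depth and the activation, but not the dimension, among the quantities on which constants depend. For $H_{\rm gen}$, which covers every Lipschitz activation, our $C$ is numerical once $\Gamma$ is fixed. For $H_{\rm ReLU}$ with $L\ge3$, our $C$ also depends on $L$, $d$, $C_1$, $\sigma_\epsilon$ and $M$. We do not prove a dimension-free constant in that case.

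## XI. Supplementary Information

We use Maurey's sampling argument [13]. Let $u$ be a random function with finitely many values, all satisfying $\|u\|_P\le\rho$. The average $\bar u$ of $N$ independent copies has $\mathbb E\|\bar u-\mathbb Eu\|_P^2\le\rho^2/N$. Hence some average of $N$ values of $u$ lies within $\rho/\sqrt N$ of $\mathbb Eu$.

By density, when covering or approximating $U_{l+1}$ it suffices to treat $f=\mathbb Eu$ with $u\in G_l$ finitely valued.

### A. Proof of the Result in Section IV

**Proof of Lemma 1.** We use induction on the depth. The finite-dimensional set $U_1$ admits $p=1$. Suppose that $U_l$ admits $p\in[1,2)$. On a bounded interval, the uniformly Lipschitz family $\Phi$ has entropy $O(1/t)$, as one sees by rounding on a grid. Thus $G_l$ also admits the exponent $p$.

Fix $J\ge1$. Partition $\mathbf B^d$ into $O(2^J)$ cells of diameter at most $2^{-J/d}$. Choose a point in each cell, let $z(x)$ be the point chosen in the cell of $x$, and put $Th=h-h\circ z$.

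For $j\ge1$, let $\pi_ju$ be a nearest point to $u$ in a fixed minimal $2^{-j}$-net contained in $G_l$. Put $\pi_0u=0$ and $\Delta_j=T(\pi_ju-\pi_{j-1}u)$. Uniformly on $\mathbf B^d$,
$$f=\mathbb Eu=f\circ z+\sum_{j=1}^J\mathbb E\Delta_j+O(2^{-J}).$$
Rounding $f\circ z$ to accuracy $2^{-J}$ leaves $\exp(O(J2^J))$ possibilities.

The function $\Delta_j$ ranges over a set of $\exp(O(2^{pj}))$ functions that does not depend on $f$. It is $O(1)$-Lipschitz on each cell and is bounded by $O(\rho_j)$, where
$$\rho_j=\min\{2^{-j},2^{-J/d}\}\ge2^{-J}.$$
Average $\lceil4^J\rho_j^2\rceil$ independent copies of $\Delta_j$. Apply Hoeffding's inequality on a $2^{-J}$-net of each cell, which gives $e^{O(J)}$ points in all. By a union bound, some such average is uniformly within $O(\sqrt J\,2^{-J})$ of $\mathbb E\Delta_j$.

The rounded functions and these averages give a cover of radius $O(J^{3/2}2^{-J})$. The logarithm of its size is at most a constant times
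$$J2^J+4^J\sum_{j\ge1}\rho_j^2\,2^{pj}\ \lesssim\ J\,2^{qJ},\qquad q=2-\frac{2-p}{d}\in[1,2).$$
So $U_{l+1}$ admits every exponent in $(q,2)$. ∎

### B. Proofs of the Results in Section VI

**Proof of Theorem 2(i).** We show that each $f\in U_l$ is within $2(l-1)L_\sigma^{l-1}/\sqrt k$ of a network with widths $(k^{l-1},\dots,k)$ and path norm at most one. This is trivial for $l=1$.

Sampling places $f\in U_{l+1}$ within $2L_\sigma^l/\sqrt k$ of some $k^{-1}\sum_{i\le k}\phi_i(g_i)$ with $g_i\in U_l$. Replace each $g_i$ by its approximant. This adds at most $2(l-1)L_\sigma^l/\sqrt k$ to the error and gives the required widths and path norm. ∎

For part (ii) we need a small gain over Maurey's rate.

**Lemma 6.** *Let $u$ take finitely many values, each bounded by $R$ and $R$-Lipschitz. Put $\gamma=1/(4d)$. For every $N\ge1$, some linear combination of at most $2N$ values of $u$, with absolute coefficients summing to at most $4$, is within $O_d(RN^{-1/2-\gamma})$ of $\mathbb Eu$ in $L^2(P)$.*

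**Proof.** Take $R=1$. Choose an $O(N^{-\gamma})$-net $\{z_i\}$ of $\mathbf B^d$ with at most $N^{1/4}$ points. Let $\{\psi_r\}$ be an orthonormal basis for the span of the scalar random variables $u(z_i)$. Write
$$u=\sum_r\psi_rv_r+e,\qquad v_r=\mathbb E[\psi_ru].$$
For each $x$, the variable $e(x)$ is the residual of an orthogonal projection. Hence
$$\mathbb E\,e(x)^2\le\min_i\mathbb E\,(u(x)-u(z_i))^2\lesssim N^{-2\gamma}.$$
With bars denoting averages over $N$ independent copies,
$$\mathbb Eu=\bar u+\sum_r(\mathbb E\psi_r-\bar\psi_r)\,v_r+(\mathbb Ee-\bar e).$$
The sum $t=\sum_r|\mathbb E\psi_r-\bar\psi_r|$ has mean at most $N^{-1/4}$, and $\|\mathbb Ee-\bar e\|_P$ has mean $O(N^{-1/2-\gamma})$. By Markov's inequality, we can fix a sample for which both are at most three times these bounds.

Since $\mathbb E|\psi_r|\le1$, the middle term is $t$ times a convex combination of signed values of $u$. Sampling $N$ of these values approximates it within $t/\sqrt N\le3N^{-3/4}$. The absolute coefficients sum to at most $1+t\le4$. ∎

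**Proof of Theorem 2(ii).** We construct networks with all widths at most $b$, by induction on the depth. Depth one is exact, so we may start with $s=1$. Assume the claim at depth $l$ with constants $A_0,s$. Let $f=\mathbb E\,\phi(g)$, where $(\phi,g)\in\Phi\times U_l$ is finitely valued.

Fix integers $q,J\ge1$. Let $g_0=0$, and for $j\ge1$ let $g_j$ be the approximant of $g$ with widths at most $q^j$. Put $u_j=\phi(g_j)-\phi(g_{j-1})$. Then
$$\Big\|f-\sum_{j=1}^J\mathbb Eu_j\Big\|_P\lesssim q^{-Js},\qquad \|u_j\|_P\lesssim q^{-(j-1)s}.$$
Each $u_j$ is a network with widths at most $2q^j$ and path norm at most $2A_0$. By (2), its supremum norm and Lipschitz constant are $O(1)$.

Choose $\vartheta\in(0,1)$ with $\frac12+\vartheta\gamma=(1-\vartheta)s$, and call this common value $s_1$. Thus $\frac12<s_1<s$. Approximate $\mathbb Eu_j$ with $N=q^{J-j}$, using the better of plain sampling and Lemma 6. The error is at most a constant times
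$$N^{-1/2}\min\{N^{-\gamma},q^{-(j-1)s}\}\ \le\ N^{-1/2-\vartheta\gamma}\,q^{-(j-1)(1-\vartheta)s}\ =\ q^{-(J-1)s_1}.$$
The sum of these $J$ approximants has widths at most $4Jq^J$, path norm at most $8JA_0$, and error $O(Jq^{-(J-1)s_1})$.

Fix $J$ so large that $s_2=(1-1/J)s_1>\frac12$. For $b\ge4J$, the choice $q=\lfloor(b/4J)^{1/J}\rfloor$ gives error $O(b^{-s_2})$. For $b<4J$, use the zero network. ∎

### C. Proofs of the Results in Section VII

**Proof of Lemma 3.** For (5) we use Dudley's inequality and Gaussian concentration [14, Chapters 13 and 5]. Let $(Z_h)$ be a centred separable Gaussian process with variances at most $v^2$ and covering numbers $N(t)$ in its $L^2$ metric. Then
$$\mathbb E\sup_hZ_h\lesssim\int_0^\infty\!\sqrt{\log N(t)}\,dt,\qquad \mathbb P\Big(\sup_hZ_h>\mathbb E\sup_hZ_h+a\Big)\le e^{-a^2/(2v^2)}.$$
Condition on the design and take $Z_h=\sqrt n\langle\epsilon,h\rangle_n/\sigma_\epsilon$ for $h\in U_L$. Its metric is $\|\cdot\|_n\le\|\cdot\|_\infty$, and we may take $v=K$. The integral is $O(1)$ by Lemma 1. Since $U_L$ is symmetric, the choice $a=\eta\sqrt{\log n}/(2\sigma_\epsilon)$ gives (5) for large $n$.

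For (6), note that every measurable set $Q$ satisfies $\mathbb Ee^{-n\mu_n(Q)}\le e^{-n\mu(Q)/2}$. By Markov's inequality,
$$\mu(Q)\le2\mu_n(Q)+2a/n$$
except with probability $e^{-a}$. For $j\ge1$ put $t_j=K2^{-j}$. Apply this bound to $Q=\{|u|>2t_j\}$ for each $u$ in a minimal $t_j$-net of $U_L$, taking
$$a=a_j=\log\mathcal N(t_j,U_L)+j+w .$$
Except with probability $e^{-w}$, we obtain for all $h\in U_L$ and all $j$
$$\mu(|h|>3t_j)\le2\mu_n(|h|>t_j)+2a_j/n .$$
Multiply by $t_j^2$ and sum over $j$. For $0\le z\le K$ we have
$$z^2\le36\sum_jt_j^2\mathbf 1\{z>3t_j\},\qquad \sum_jt_j^2\mathbf 1\{z>t_j\}\le\tfrac43z^2 .$$
Also $\sum_jt_j^2a_j\lesssim1+w$, because $p<2$. Therefore
$$\|h\|_2^2\le96\|h\|_n^2+O\big((1+w)/n\big).$$
Taking $w$ to be a small enough multiple of $\log n$ gives (6) for large $n$.

For (7), apply Chebyshev's inequality to $\|u\|_n^2$ for each $u$ in a fixed finite $\eta/3$-net of $U_L$. Chebyshev's inequality also gives the bound on $\|\epsilon\|_n$. These two steps fail with probability $O(1/n)$. ∎

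**Proof of Theorem 4.** Work on the event of Lemma 3 with $\eta\le c/2$, so that $\zeta\le\eta\lambda/c\le\lambda/2$. Compare the objective at $\hat g$ with its value at any network $g$ of the same widths. Expanding the squares and using (2) and (5) gives
$$\|\hat g-f^*\|_n^2+2(\lambda-\zeta)\hat\nu\ \le\ \|g-f^*\|_n^2+2(\lambda+\zeta)\nu(g). \tag{14}$$
Take first the network in (4), and then $g=0$:
$$\|\hat g-f^*\|_n^2+\lambda\hat\nu\le B:=A^2H^2M^2+3A\lambda M,\qquad \lambda\hat\nu\le K^2M^2 .$$
In particular, $\lambda\hat\nu\le KM\sqrt B$. Since $\hat g-f^*\in(\hat\nu+M)U_L$, inequality (6) gives
$$\|\hat g-f^*\|_2\le10\|\hat g-f^*\|_n+\zeta(\hat\nu+M). \tag{15}$$
Here $\zeta\hat\nu\le(\eta KM/c)\sqrt B$. Since $r_n\le1$, we also have $(\zeta M)^2\le(\eta^2M/c)B$. For small $\eta$, the right side of (15) is thus at most $12\sqrt B$. This proves (8).

For (9) we have $A=1$, and by (8) we may assume $H^2M^2\le\lambda M$. Then $\hat\nu\le4M$ and $\|\hat g-f^*\|_2^2\le864\lambda M$.

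Let $M_0\le M$ be the least number such that some $f_0\in M_0U_L$ equals $f^*$ $\mu$-almost everywhere. It exists by compactness. For $\eta<M_0$, the compact set $(M_0-\eta)U_L$ has positive $L^2(\mu)$ distance from $f^*$. Hence $\hat\nu\ge M_0-\eta$ once $\lambda_0$ is small enough.

Almost surely $f_0=f^*$ on the sample. Using in (14) the approximant of $f_0$ from Theorem 2(i), we get
$$\|\hat g-f^*\|_n^2\le H^2M^2+2\eta\lambda+4\zeta M .$$
By (15) and $\zeta^2\le\zeta\le\eta\lambda/c$, both squared errors are at most $200H^2M^2+O(\eta\lambda)$, with an implied constant independent of $\eta$. Choosing $\eta$ small, and then $\lambda_0$, proves (9). ∎

### D. Proof of the Result in Section VIII

**Proof of Theorem 5.** We may assume that $n$ is large, since finitely many values are absorbed by $O(n^{-C_2})$.

A fixed width vector has $H>0$ and $\delta_n\to0$. It can therefore be a valley width, be a threshold width, or have $\delta_n\ge1$ for only finitely many $n$. So along the sequence of architectures, $H\to0$ in all three cases. It follows that $\delta_n(\mathbf m_0)\to0$ and $\lambda(\mathbf m_\sharp)\to\lambda_\sharp$, and that the right sides of (11) and (13) tend to zero.

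*The two descents.* By (1) and $\omega_n\ge r_n$, the schedule satisfies $\lambda\ge cr_n$ at every width, for some fixed $c>0$. At the valley, $H^2M^2\le\Gamma S\delta_n$ and $\lambda\lesssim\delta_n$. Beyond the threshold, $\lambda=\Lambda\omega_n/2$. Thus (8) gives (11) and (13).

In both cases $\lambda\to0$. For $H_{\rm gen}$ we may therefore use (9), with a tolerance so small that its last term is at most $S\delta_n$ at the valley and at most $\Lambda S\omega_n$ beyond the threshold. This gives $C=864\Gamma$.

*The peak.* Take $\mathbf m=\mathbf m_\sharp$ and work on the event of Lemma 3 with $\eta$ small. If $\hat\nu=0$, then $\hat g=0$, and the empirical error is at least $\kappa-\eta M$ by (7).

If $\hat\nu>0$, multiply the output weights by $t>0$. The function $\frac12\|y-t\hat g\|_n^2+t\lambda\hat\nu$ is minimized at $t=1$, so
$$\lambda\hat\nu=\langle y-\hat g,\hat g\rangle_n\le\zeta\hat\nu+K\hat\nu\,\|\hat g-f^*\|_n .$$
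In either case,
$$\|\hat g-f^*\|_n\ge\min\{\kappa-\eta M,\ (\lambda-\zeta)/K\}.$$
Next, (14) with $g=0$ gives, for small $\eta$ and large $n$,
$$\hat\nu\le\frac{(\kappa+\eta M)^2}{2(\lambda-\zeta)}\le V:=\frac{\kappa^2+\sigma_\epsilon^2}{2\lambda_\sharp}. \tag{16}$$
By (7), the two norms of $\hat g-f^*$ differ by at most $\eta(V+M)$. This proves (12).

*The floors (a) and (b).* Put $D=\lambda_\sharp/K$. Since $\|\epsilon\|_n\ge\sigma_\epsilon/2$,
$$\mathrm{Fl}_\sharp\le\min\{\kappa/\sqrt2,\ D-\sigma_\epsilon/2\}<F .$$
Condition (10) and $\chi\ge1$ give $M<2\lambda_\sharp/K^2$. Since $z(1-z^2/4)<1$ for all $z\ge0$, it follows that
$$\mathrm{Fl}^{(2)}_\sharp\le\kappa\Big(1-\frac{\kappa^2}{4D^2}\Big)_+<\min\{\kappa,D\}=F .$$
Both floors therefore follow from (12), after decreasing $\alpha$ if necessary.

Finally, suppose that $\sigma$ is positively homogeneous. Then $\Phi=\{\pm\sigma\}$, and the induction behind (2) gives $\|\hat g\|_{W^L}\le\hat\nu$. By (16), and without assuming (10),
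$$\kappa\,\|\hat g-f^*\|_2\ \ge\ \langle f^*-\hat g,f^*\rangle_2\ \ge\ \kappa^2\Big(1-\frac{\chi V}{M}\Big).$$
This is (b). ∎
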